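# How Far Sequential Individual Rationality and Fairness Are from the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalakrishnan, Mukherjee, and Tulabandhula call a cost sharing scheme *sequentially individually rational* (SIR) if no arrival ever raises a customer's disutility. They call it *sequentially fair* if, in addition, existing customers gain in proportion to the inconvenience they suffer, and they ask when such schemes lie in the core. We study instances with $n$ customers in which the core is nonempty after every arrival and nobody leaves before the last arrival. We determine, up to constants, the worst-case factor by which a budget-balanced scheme must overcharge some coalition. It is $\Theta(\sqrt n)$ for online SIR schemes, $\Theta(\log n)$ for SIR schemes that know all future arrivals, and $\Theta(n)$ for sequentially fair schemes.

The upper bounds hold for every monotone cost function, and the lower bounds are ridesharing instances. The two polynomial lower bounds use one optimally routed vehicle and widely varying detour sensitivities. The logarithmic one uses a fleet and a large common sensitivity. Weaker but unbounded gaps remain at unit sensitivity. For one vehicle with a common destination and sensitivities at least the operating cost rate, we give an online SIR scheme with factor $3$, while sequential fairness still forces $\Omega(n)$.

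## 1. Introduction

A customer who agrees to share a service needs protection against those who arrive later. In ridesharing, each new passenger lowers the others' fares but may lengthen their trips. Gopalakrishnan, Mukherjee, and Tulabandhula (2016), henceforth GMT, formalize this protection as sequential individual rationality (SIR). A customer's fare plus inconvenience starts no higher than the cost of exclusive service, and never rises. Their companion notion, sequential fairness, prescribes how the gain from an arrival is divided among those already present.

Both notions protect individuals. A group of customers has a further option, which is to hire a service of its own. The *core* consists of the allocations under which no group gains by doing so. GMT end their paper by asking under what conditions a sequentially fair scheme is in the core.

The obvious necessary condition is that the core be nonempty. If it is nonempty after every arrival, then ordinary individual rationality can be combined with the core by choosing a new core allocation each time. Under SIR, however, a discount once granted cannot be withdrawn.

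*Our aim is to determine how closely SIR and sequentially fair schemes can approach the core when the core is nonempty at every stage.*

### 1.1. Our Contributions

Call a scheme $\rho$-stable if, at every stage, no coalition bears more than $\rho$ times its stand-alone cost. All schemes below are budget balanced unless stated otherwise, and nobody leaves before the last arrival. In (a)–(c), every stage has a nonempty core.

**(a) Online schemes (Section 4).** No online SIR scheme guarantees $\rho<\sqrt n/2$ (Theorem 1). The examples use one vehicle on a tree, a common origin, and an exponentially wide range of detour sensitivities. With foresight, each example has an SIR scheme exactly in the core. The bound keeps its order if disutilities may rise by a fixed fraction, less than one, of the exclusive fare. It also keeps its order if only a fixed fraction of the total cost must be allocated. Conversely, an online SIR scheme achieves $\rho\le4\sqrt n+2$ for every monotone cost function (Theorem 2).

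**(b) Schemes with foresight (Section 5).** If all arrivals are known in advance, SIR is compatible with $\rho\le\lceil\log_2(n+1)\rceil$ (Theorem 3). The order $\log n$ is necessary for a fleet with a common destination and equal, polynomially large sensitivities (Theorem 4).

**(c) Sequential fairness (Section 6).** In GMT's single dropoff scenario, again with widely varying sensitivities, sequentially fair schemes cannot guarantee $\rho<\lfloor n/2\rfloor$. This holds even if their parameters are chosen with hindsight (Theorem 5). Every SIR scheme is trivially $n$-stable, so this is the worst possible order. The fairness requirement is responsible: in the same scenario, with sensitivities at least the operating cost rate, an explicit online SIR scheme is $3$-stable (Theorem 6).

**(d) Unit sensitivities (Section 7).** All three gaps remain unbounded, at slower rates, when every sensitivity equals the operating cost rate (Theorem 7). Here the comparison is with a $2$-stable scheme rather than with the exact core.

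### 1.2. Related Work

Nonincreasing cost shares appear under several names. Furuhata et al. (2015) require "immediate response" in demand-responsive transport. Zhang et al. (2024) combine "online individual rationality" with incentives for early arrival and with Shapley fairness over random arrival orders. Aziz et al. (2025) characterize when the analogous property for value sharing is compatible with stand-alone guarantees for single players.

The closest work we know is the preprint *Keeping the Core* (2026), on freight forwarding. It imposes both coalitional stability and nonincreasing charges. It observes that selecting the fairest core point can raise incumbents' charges, and it replaces budget balance by a subsidy. Our lower bounds cover every selection rule. Theorem 1 also shows that, in ridesharing, the subsidy may have to cover almost the entire cost. We know of no earlier tight bounds for the problems in (a)–(c).

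Population monotonic, or cross-monotonic, schemes (Sprumont 1990) assign shares that depend only on the set of customers and are nonincreasing under every inclusion. Immorlica et al. (2008) prove polynomial limits on the cost such schemes can recover. Those limits do not apply to SIR schemes, whose shares may depend on the arrival order. Bullinger and Romen (2023) and Martinez et al. (2025) study stability when the grouping of agents is built online. In (a)–(c) the service plan is optimal at every stage, and only the prices are constrained by the past. For the cores of static routing games, see Potters et al. (1992) and Derks and Kuipers (1997).

Some of our tools are borrowed. The adversary of Theorem 1 offers several candidates and then makes a neglected one essential, a pattern familiar from online independent set (Halldórsson et al. 2002). Theorem 3 combines a binary decomposition in the spirit of Bentley and Saxe (1980) with a standard polymatroid argument. The core allocations in Theorem 4 come from assignment duality, as in Shapley and Shubik (1971).

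## 2. Sequential Individual Rationality and Stability

Customers $1,\dots,n$ arrive in order, and *stage $j$* follows the arrival of customer $j$. Nobody leaves before stage $n$. Write $[j]=\{1,\dots,j\}$, $(a,j]=[j]\setminus[a]$, and $x(T)=\sum_{i\in T}x_i$.

The *stand-alone cost* $c(T)$ is the least total cost, operating plus inconvenience, of serving $T$ alone. We assume only that $c(\emptyset)=0$ and that $c$ is nondecreasing. Thus $c(i)=c(\{i\})$ is the disutility of exclusive service. The operator's plan at stage $j$ has total cost $C_j\ge c([j])$, with $C_0=0$.

We describe a scheme by its disutilities: $x_i^j$ is the fare plus the inconvenience of customer $i\le j$ if nobody arrives after $j$. As in GMT, fares may be negative. A scheme is *online* if $x^j$ depends only on the first $j$ customers. GMT's schemes are online by definition.

**Definition 1 (GMT).** A scheme is *budget balanced* if $x^j([j])=C_j$ for all $j$. It is *SIR* if $x_j^j\le c(j)$ for all $j$, and $x_i^j\le x_i^{j-1}$ for all $i<j$.

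**Definition 2.** A scheme is *$\rho$-stable* if $x^j(T)\le\rho\,c(T)$ for all $j$ and all $T\subseteq[j]$. An instance is *admissible* if every stage $j$ has a *core allocation*, that is, a vector $y^j$ with $y^j([j])=C_j$ and $y^j(T)\le c(T)$ for all $T\subseteq[j]$.

Admissibility forces $C_j=c([j])$, so every plan is optimal. The core constraints for $\{i\}$, $[j]\setminus\{i\}$, and $[a]$ give

$$0\le y_i^j\le c(i),\qquad y^j((a,j])\ge C_j-C_a\ge0. \tag{1}$$

In particular, the marginal cost scheme $x_i^j=C_i-C_{i-1}$ is budget balanced and SIR on admissible instances. Every SIR scheme is $n$-stable, since $x_i^j\le c(i)\le c(T)$ for $i\in T$.

**Example 1.** Suppose that a server costs $1$ and can be shared by mutually compatible customers. Customers 1 and 2 are compatible, so one of them, say customer 1, pays at most $1/2$. Customer 3 then turns out to be compatible with customer 2 only. The total cost is now $2$, and $(1,0,1)$ is a core allocation. Under SIR, however, the coalition $\{2,3\}$ pays at least $3/2$, although its stand-alone cost is $1$.

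## 3. The Ridesharing Model

We use GMT's costs, with the operating cost per unit distance normalized to $1$. Passenger $i$ has an origin $S_i$ and a destination $D_i$ in a metric space, and a *detour sensitivity* $\alpha_i$. A route starts at its first pickup. A passenger's detour is the distance she rides minus $d(S_i,D_i)$, and her inconvenience is $\alpha_i$ times her detour. The cost of a route is its length plus its passengers' inconvenience.

A coalition may use any number of uncapacitated vehicles and any routes. This defines $c$, which is nondecreasing by the triangle inequality. We consider three scenarios.

- In a **common origin ride**, everybody boards one vehicle at the same point. The plan at stage $j$ is a fixed dropoff order restricted to $[j]$.
- In a **single dropoff ride**, one vehicle picks up the passengers in arrival order and takes them to a common destination $D$.
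- In a **fleet instance**, passengers book trips to a common destination before service begins. The plan at stage $j$ is a cheapest set of routes for $[j]$.

The first two are cases of GMT's ridesharing model, and the third is a case of their general model. In all three it suffices to consider routes whose pickups precede their dropoffs. Any other route can be cut into such routes, at its visits to the common point, at no extra cost.

For a single dropoff ride, put $r_i=d(S_i,D)$, $d_i=d(S_i,S_{i+1})$, and $A_i=\alpha_1+\dots+\alpha_i$. The incremental detour for picking up passenger $i+1$ is $\delta_i=d_i+r_{i+1}-r_i\ge0$, and

$$C_1=r_1,\qquad C_{i+1}-C_i=(1+A_i)\delta_i. \tag{2}$$

## 4. Online Schemes

### 4.1. A Lower Bound for One Vehicle

GMT (Section 2.4) suggest weakening SIR to allow a bounded rise in disutility. Our lower bound allows this, and relaxes budget balance as well. For $0\le\varepsilon<b\le1$, we require only that

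$$x^j([j])\ge b\,C_j,\qquad x_i^j\le x_i^a+\varepsilon\,c(i)\qquad(1\le i\le a\le j\le n). \tag{3}$$

Budget-balanced SIR schemes satisfy (3) with $b=1$ and $\varepsilon=0$.

**Theorem 1.** *Let $n\ge2$, $0\le\varepsilon<b\le1$, and $0<\rho<(b-\varepsilon)\sqrt n/2$. There is a finite family of admissible common origin rides on trees, each with at most $n$ passengers, such that:*

*(i) every ride in the family has a $1$-stable, budget-balanced SIR scheme;*

*(ii) no online scheme is $\rho$-stable and satisfies (3) on every ride in the family.*

Taking $\rho=1$ and $\varepsilon=0$, an online SIR scheme that never overcharges a coalition cannot guarantee to allocate more than a $2/\sqrt n$ fraction of the total cost. The requirements are linear, so the theorem also covers randomized schemes that meet them in expectation.

In the construction, passengers arrive in about $\sqrt n$ levels of about $\sqrt n$ passengers each. The destinations of a level lie along one road, so stability forces some member of the level to have a very small disutility. All later passengers then travel down a side road that branches off just before her destination.

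The passengers of her level who get off before her are not delayed. Those who get off after her are much less sensitive. She alone suffers appreciably, and SIR forces the others to compensate her. Those others could ride together at a cost close to $1$. The proof is in Appendix A.

### 4.2. A Matching Scheme

The difficulty is that discounts may go to the wrong customers. The following scheme postpones discounts until a whole block of customers has arrived.

Customers are divided into consecutive blocks, of which only the latest may be *open*. The disutility of a customer in a closed block has a *settled* part, which never changes, and a *reserve* part $z_i\ge0$. Let $t$ count the *full* blocks closed so far, and let $R=\lfloor t/2\rfloor+1$. When $j$ arrives, she joins the open block, or opens a new one, and we proceed as follows.

1. Give her disutility $C_j-C_{j-1}$. Transfer reserve to her, always from a smallest positive $z_i$, until her disutility reaches $c(j)$ or no reserve remains.
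2. If her disutility is still below $c(j)$, close the block and declare all its disutilities to be reserve.
3. Otherwise, if the block $(a,j]$ has $R$ members, close it as a full block. Choose its settled parts between $0$ and $y_i^j$, with total $C_j-C_a$, as (1) permits. The rest of each member's disutility becomes reserve.

**Theorem 2.** *For every nondecreasing cost function and every admissible instance, this online scheme is budget balanced, SIR, and $(4\sqrt n+2)$-stable.*

The scheme does not need to know $n$. It does need a core allocation in Step 3, and we make no claim about the time required to find one.

## 5. Schemes That Know the Future

The rides in Theorem 1 cause no difficulty when the arrivals are known in advance. In general, foresight reduces the loss from polynomial to logarithmic, and no further.

**Theorem 3.** *For every nondecreasing cost function, every admissible instance has a budget-balanced SIR scheme that is $\lceil\log_2(n+1)\rceil$-stable.*

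**Theorem 4.** *For every $n$ there is an admissible fleet instance with at most $n$ passengers, all with the same sensitivity $\alpha\le2n^3$, on which every $\rho$-stable, budget-balanced SIR scheme has $\rho\ge\frac18\lfloor\log_{35}n\rfloor$.*

In Theorem 4, two groups must bear a large cost between them. During one period the core places it on the first group, and during a later period on the second. SIR forbids the transfer, so the scheme errs during one of the two periods. The same dilemma recurs inside each period. Both proofs are in Appendix B.

## 6. Sequential Fairness in the Single Dropoff Scenario

For single dropoff rides, GMT (Definition 9) call a budget-balanced scheme *sequentially fair* if there are $\beta_2,\dots,\beta_n\in[0,1]$ such that

$$x_i^{j-1}-x_i^j=\frac{\alpha_i}{A_{j-1}}\,G_j\quad(i<j),\qquad G_j=\beta_j\big(c(j)-C_j+C_{j-1}\big). \tag{4}$$

Here $G_j$ is the part of the benefit from arrival $j$ that goes to the existing passengers. On admissible rides these schemes are SIR, and hence $n$-stable.

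**Theorem 5.** *Let $n\ge2$ and $0<\rho<\lfloor n/2\rfloor$. There is an admissible single dropoff ride with $n$ passengers and all $\alpha_i\ge1$ that has a $1$-stable, budget-balanced SIR scheme, but no $\rho$-stable sequentially fair scheme.*

Highly sensitive and much less sensitive passengers alternate in this ride. Each less sensitive passenger must, on boarding, compensate her predecessor for the detour. Under (4) she gets almost nothing back later, so the less sensitive passengers would be much better off riding together.

A different rule for discounts avoids this. Write each fare as a *payment* for distance already traveled plus a refundable *deposit* $e_i$. To *level* the deposits to a total $Q$ means to replace every $e_i$ by $\min\{e_i,\alpha_i\tau\}$, with $\tau\ge0$ chosen so that they sum to $Q$. Payments start at zero, and initially $e_1=r_1$. When passenger $j+1$ arrives:

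1. Level the existing deposits to the total $r_j-d_j$. Add the amount removed from each deposit to its owner's payment.
2. Refund $\alpha_i\delta_j$ from each existing deposit.
3. Set $e_{j+1}=r_{j+1}$. Level all the deposits to the total $r_{j+1}$, refunding the amounts removed.

**Theorem 6.** *On every admissible single dropoff ride with positive sensitivities, this online scheme is well defined, budget balanced, and SIR. Its fares are nonnegative, and it is $(2+1/\alpha_1)$-stable. In particular, it is $3$-stable when all $\alpha_i\ge1$.*

Both proofs are in Appendix C.

## 7. Unit Detour Sensitivities

A passenger with a large sensitivity behaves much like a large party of ordinary passengers. This observation, made precise in Appendix D, gives the following bounds. We do not claim that these instances are admissible.

**Theorem 7.** *For all large $N$, the following exist with at most $N$ passengers, all of sensitivity $1$. All schemes mentioned are budget balanced.*

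*(a) A family of common origin rides, each having a $2$-stable SIR scheme, on which an online SIR scheme can be $\rho$-stable only if $\rho=\Omega(\sqrt{\log N/\log\log N})$.*

*(b) A fleet instance having a $2$-stable scheme with all $x_i^j\le c(i)$, on which an SIR scheme can be $\rho$-stable only if $\rho=\Omega(\log N/\log\log N)$.*

*(c) A single dropoff ride having a $2$-stable SIR scheme, on which a sequentially fair scheme can be $\rho$-stable only if $\rho=\Omega(\log N/\log\log N)$.*

## 8. Concluding Remarks

Optimal routing and a nonempty core at every stage do not keep sequentially fair schemes near the core. With one vehicle, a common destination, and sensitivities at least $1$, giving up proportional discounts repairs this up to a factor of $3$. With different destinations, no online SIR scheme has a constant guarantee.

We have not determined the exact growth rates at unit sensitivity, or the best constant in the $\Theta(\sqrt n)$ bound. It also remains open whether the dependence on $\alpha_1$ in Theorem 6 can be removed.

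## Appendix A. Proofs from Section 4

We first give a way to certify admissibility. It is used for Theorems 1 and 5.

**Lemma 1.** *Consider a one-vehicle ride with at most $n$ passengers. Let $0<\theta<1$, and let $I_j\subseteq[j]$ be sets with $I_j\subseteq I_{j-1}\cup\{j\}$. Suppose that at each stage $j$:*

*(i) the plan is a cheapest single route for $[j]$, and $C_j\le\theta|I_j|+(1-\theta)(1+1/n)$;*

*(ii) every route serving a nonempty $T\subseteq[j]$ costs at least $\theta|T\cap I_j|+1-\theta$.*

*Then the ride has a $1$-stable, budget-balanced SIR scheme, and so is admissible.*

*Proof.* By (ii), serving $T$ with $v$ vehicles costs at least $\theta|T\cap I_j|+v(1-\theta)$. Together with (i), this gives $C_j=c([j])$. Put $q_j=C_j-\theta|I_j|$, so that $1-\theta\le q_j\le(1-\theta)(1+1/n)$. Define

$$x_i^j=\theta\,\mathbf 1[i\in I_j]+q_j/j.$$

This scheme is budget balanced. Moreover,

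$$(j-1)q_j/j\le(1-1/n)(1+1/n)(1-\theta)\le1-\theta.$$

Hence every nonempty proper subset $T$ of $[j]$ has $x^j(T)\le\theta|T\cap I_j|+1-\theta\le c(T)$, and the scheme is $1$-stable. The same inequality gives $q_j/j\le q_{j-1}/(j-1)$ for $j\ge2$. Since no existing passenger enters $I_j$, the scheme is SIR. ∎

### A.1. Proof of Theorem 1

Let $k=\lfloor\sqrt{n-1}\rfloor$. Then $k^2+1\le n$ and $k+1\ge\sqrt n$, so $b(k+1)>2\rho+k\varepsilon$. Choose $\theta<1$ close to $1$, and then $\mu>0$ small, so that $\eta=9k^3\mu$ satisfies

$$\eta\le\frac{1-\theta}{k^2+1},\qquad \frac\theta\mu>k+2, \tag{5}$$

and also $b(1+\theta k)>(1+\eta)(2\rho+k\varepsilon)$.

**The rides.** There is one ride for each $g=(g_1,\dots,g_k)\in[k]^k$. The passengers are the pairs $(\ell,p)\in[k]^2$ in lexicographic order, followed by $(k+1,1)$. We call $\ell$ the *level*, and we call the $k$ passengers $(\ell,g_\ell)$, $\ell\le k$, *marked*. Define

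$$s_1=1,\qquad \alpha_{\ell,p}=\frac{\mu^{-(k+1-p)}}{s_\ell},\qquad s_{\ell+1}=\frac{\theta}{2\alpha_{\ell,g_\ell}}\le\frac{\mu s_\ell}{2}.$$

The tree consists of $k+1$ segments. Segment $\ell$ has length $(1+k\mu)s_\ell$. For $0\le p\le k$, let $Q_{\ell,p}$ be its point at distance $(1+p\mu)s_\ell$ from its base. The base of segment 1 is the common origin, and the base of segment $\ell+1$ is $Q_{\ell,g_\ell-1}$. Passenger $(\ell,p)$ travels to $Q_{\ell,p}$. The segments numbered $\ell$ and higher have total length

$$\Lambda_\ell\le(1+k\mu)(1+\mu)s_\ell\le(1+3k\mu)s_\ell.$$

The operator uses the following *canonical* dropoff order. Within a level, smaller $p$ comes first. Passenger $(\ell,p)$ precedes all higher levels if $p<g_\ell$, and follows them otherwise. This is the depth-first order that enters each side segment as soon as it is reached. The passengers of levels at most $\ell$, and their canonical order, depend only on $g_1,\dots,g_{\ell-1}$.

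**Canonical routes are cheap.** For nonempty $T$, let $h(T)$ count the marked members of $T$ whose level is below the highest level in $T$. We claim that

$$\text{the canonical route for }T\text{ costs at most }1+\theta h(T)+\eta. \tag{6}$$

The route traverses the first unit of segment 1 once and the rest of the tree at most twice. Its length is therefore at most $1+6k\mu$. Passenger $(\ell,p)$ has no detour unless $p\ge g_\ell$ and $T$ contains a higher level. In that case her inconvenience is at most

$$2\Lambda_{\ell+1}\alpha_{\ell,p}\le\theta\mu^{p-g_\ell}(1+3k\mu).$$

This is at most $\theta+3k\mu$ if she is marked, and at most $3k\mu$ otherwise. At most $k^2$ passengers have a detour, and $6k\mu+3k^3\mu\le\eta$. This proves (6).

**Other routes are expensive.** A noncanonical route contains one of three inversions. Below, $v$ denotes a passenger of level higher than $\ell$.

- If $(\ell,p')$ precedes $(\ell,p)$ with $p<p'$, then $(\ell,p)$ has detour at least $2\mu s_\ell$ and sensitivity at least $\mu^{-2}/s_\ell$.
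- If $(\ell,p)$ precedes $v$ with $p\ge g_\ell$, then $v$ has detour at least $2\mu s_\ell$ and sensitivity at least $\mu^{-1}/s_{\ell+1}\ge\mu^{-2}/s_\ell$.
- If $v$ precedes $(\ell,p)$ with $p<g_\ell$, then $(\ell,p)$ has detour at least $2s_{\ell+1}$ and sensitivity at least $\alpha_{\ell,g_\ell}/\mu$.

In each case the route costs at least $\theta/\mu>k+2$. By (6), the canonical route is the cheapest single route for every coalition.

**Part (i).** Put $g_{k+1}=1$. If the $j$th passenger is $(\ell,p)$, let

$$I_j=\{(t,g_t):t<\ell\}\cup\{(\ell,\min\{p,g_\ell\})\}.$$

Then $I_j\subseteq I_{j-1}\cup\{j\}$ and $h([j])=|I_j|-1$. So (5) and (6) give hypothesis (i) of Lemma 1, with $k^2+1$ in place of $n$.

Now consider a canonical route carrying $q$ members of $I_j$. Its length is at least $1$. All these members but the one of highest level are marked and are dropped off after a passenger of higher level. Each of them therefore has inconvenience at least $2s_{t+1}\alpha_{t,g_t}=\theta$, where $t$ is her level. So the route costs at least $\theta q+1-\theta$. Noncanonical routes cost more, so hypothesis (ii) holds and Lemma 1 applies. The same bound shows that the final plan costs at least $1+\theta k$.

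**Part (ii).** Suppose that an online scheme is $\rho$-stable and satisfies (3) on the whole family. We choose $g_1,\dots,g_k$ in turn. Once $g_1,\dots,g_{\ell-1}$ are fixed, the disutilities at stage $\ell k$ are determined. By (6), level $\ell$ has stand-alone cost at most $1+\eta$. Some member of it therefore has disutility at most $\rho(1+\eta)/k$ at this stage. Choose $g_\ell$ so as to mark her.

By (3), the final disutilities of the marked passengers total at most $(1+\eta)(\rho+k\varepsilon)$. The unmarked passengers form a coalition with $h=0$, so their disutilities total at most $(1+\eta)\rho$. Hence

$$b(1+\theta k)\le(1+\eta)(2\rho+k\varepsilon), \tag{7}$$

contrary to the choice of $\theta$ and $\mu$. ∎

### A.2. Proof of Theorem 2

By (1), a newcomer's initial disutility lies in $[0,c(j)]$. Transfers preserve the total, lower the disutilities of existing customers, and stop at $c(j)$. Closing a block changes no disutility. So the scheme is budget balanced and SIR. In Step 3 every member of the block has disutility $c(i)\ge y_i^j$, so the new reserves are nonnegative.

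For $v\ge0$, let $Z(v)=\sum_{i:z_i\le v}z_i$. We claim that at all times

$$Z(v)\le(R+1)v. \tag{8}$$

Initially $Z=0$, and $R$ never decreases. Suppose that (8) holds when a block opens, and call the function $Z$ at that moment $Z_0$. Let $M$ be the amount transferred to the block so far. Reserves are used in increasing order, so there are two cases.

- If $M\le Z_0(v)$, only reserves of size at most $v$ have been touched, and $Z(v)=Z_0(v)-M$.
- If $M>Z_0(v)$, all those reserves are gone and at most one larger reserve is partly used, so $Z(v)\le v$.

Thus (8) holds while the block is open. If it closes in Step 2, all old reserves are gone and at most $R$ new ones appear, so $Z(v)\le Rv$.

If it closes in Step 3, its disutilities total $C_j-C_a+M$. Its $R$ new reserves therefore total exactly $M$, and they add at most $\min\{M,Rv\}$ to $Z(v)$. The result is at most $Z_0(v)$ in the first case and at most $(R+1)v$ in the second. This proves (8).

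Now fix a stage and a coalition $T$. Every $i\in T$ has $z_i\le c(i)\le c(T)$, so (8) bounds the reserves of $T$ by $(R+1)c(T)$. The open block has at most $R-1$ members and contributes at most $(R-1)c(T)$. The settled parts of each full block are dominated by a core allocation, so each full block contributes at most $c(T)$.

The total is at most $(t+2R)c(T)\le(2t+2)c(T)$. The $t$ full blocks contain $\sum_{s=0}^{t-1}(\lfloor s/2\rfloor+1)\ge t^2/4$ customers, so $t\le2\sqrt n$. ∎

## Appendix B. Proofs from Section 5

### B.1. Proof of Theorem 3

Take a binary search tree on $[n]$ with $H=\lceil\log_2(n+1)\rceil$ levels, and count each node as its own ancestor. Every subtree is an interval, and the lowest common ancestor of $i\le j$ lies between $i$ and $j$. For $i\le j$ define

$$u_i^j=\max\{y_i^t:\ t\ge i,\ t\text{ a common ancestor of }i\text{ and }j\}.$$

These vectors have four properties.

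1. $0\le u_i^j\le c(i)$, by (1).
2. $u_i^{j+1}\le u_i^j$, because a subtree containing $i$ and $j+1$ contains $j$.
3. $u^j(T)\le Hc(T)$. Indeed, $j$ has at most $H$ ancestors $t$, and each contributes at most $y^t(T\cap[t])\le c(T)$.
4. $u^j((a,j])\ge C_j-C_a$. For $a<j$, let $t$ be the lowest common ancestor of $a+1$ and $j$. Its subtree contains $(a,j]$, so $u^j((a,t])\ge y^t((a,t])\ge C_t-C_a$ by (1). Repeat with $t$ in place of $a$ until $j$ is reached, and add the inequalities.

Let $K_j$ be the polytope of vectors $x$ with $0\le x\le u^j$ and $x([a])\le C_a$ for all $a\le j$. Every coordinatewise maximal point $x$ of $K_j$ satisfies $x([j])=C_j$. To see this, take the largest $a\in\{0,\dots,j\}$ with $x([a])=C_a$. Maximality forces $x=u^j$ on $(a,j]$, and property 4 gives $x([j])\ge C_j$.

Choose a maximal point $x^n$ of $K_n$. For $j=n-1,\dots,1$, the restriction of $x^{j+1}$ to $[j]$ lies in $K_j$ by property 2. Raise it to a maximal point $x^j$. The resulting scheme is budget balanced. It is SIR by construction and property 1, and $H$-stable by property 3. ∎

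### B.2. Proof of Theorem 4

We use two classical results (see Schrijver 2003). Dilworth's theorem says that the least number of chains partitioning a finite partial order equals its *width* $w$, the largest size of an antichain. Egerváry's theorem says that the maximum weight of a bipartite matching equals the least total of nonnegative vertex prices such that each edge's weight is at most the sum of the prices of its ends.

**From partial orders to fleets.** Let $\succ$ be a partial order on $n$ passengers. Put $\sigma=1/n^2$. Assign the numbers $1+\sigma,\dots,1+n\sigma$ to the passengers as heights $r_i$, so that $i\succ i'$ implies $r_i>r_{i'}$. Adjoin the destination as a least element of height $0$. Define the distance between two points as their height difference, plus $\sigma$ if they are incomparable.

This is a metric. The triangle inequality could fail only for an incomparable pair and an intermediate point comparable with both. By transitivity, that point lies above both or below both, so passing through it adds at least $2\sigma$ to the height difference.

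Give every passenger sensitivity $2n^3$. A route that descends a chain has no detours, and its cost is the height of its first passenger. Any other route gives its first passenger a detour of at least $\sigma$. It then costs more than $2n$, which is more than serving everybody separately. So $c(T)$ is the least sum of top heights over chain partitions of $T$. By Dilworth's theorem,

$$w(T)\le c(T)\le w(T)+1. \tag{9}$$

The instance is admissible in every arrival order. Form a bipartite graph on two copies of $T$, with an edge $(i,i')$ of weight $r_{i'}$ whenever $i\succ i'$. Chain partitions correspond to matchings, so $c(T)=r(T)-\nu(T)$, where $\nu(T)$ is the maximum matching weight. Take optimal prices $p_i,q_i$ on the two copies of $[j]$, and put $y_i^j=r_i-p_i-q_i$. Then $y^j(T)\le r(T)-\nu(T)$ for all $T\subseteq[j]$, with equality for $T=[j]$.

**The partial order.** Fix an integer $\kappa\ge1$. Let $P_0$ be a single element. Given $P_\ell$, of size $n_\ell$ and width $w_\ell$, put $m=8\kappa n_\ell$. Form $P_{\ell+1}$ from five groups, arriving in the order

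$$U,\quad V,\quad X,\quad V',\quad Y.$$

Here $U$ and $V$ are antichains of size $m$, and $V'$ is an antichain of size $w_\ell$. The groups $X$ and $Y$ are copies of $P_\ell$, with its arrival order. Every element of $U$ lies above all of $V\cup V'\cup Y$, and every element of $X$ lies above all of $V\cup V'$. There are no other relations between groups. Note that $n_{\ell+1}\le(16\kappa+3)n_\ell$.

Every antichain lies in $U\cup X$, in $V\cup V'\cup Y$, or in $X\cup Y$. The width of the arrived set therefore behaves as follows.

- It rises to $m$ during $U$ and stays there during $V$.
- During $X$, it is $m$ plus the width of the arrived part of $X$.
- It stays at $m+w_\ell$ during $V'$.
- During $Y$, it is $m+w_\ell$ plus the width of the arrived part of $Y$.

So each arrival in $X$ or $Y$ raises the overall width exactly as much as it raises the width within its own copy. By induction, for every nested copy of $P_{\ell+1}$ in $P_L$, the overall width rises by $|U|$ while that copy's group $U$ arrives.

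**An overcharged chain.** Consider the fleet instance of $P_L$, and a budget-balanced scheme whose disutilities are nonincreasing and at most $\kappa$. We claim that every nested copy of $P_\ell$ contains a passenger $j$ and a chain $T\subseteq[j]$ with $x^j(T)\ge\ell/4$. For $\ell=0$, take the empty chain.

Consider a copy of $P_{\ell+1}$ that begins after stage $a$. At any stage $j$ during $X$ or $Y$, monotonicity and (9) give

$$x^j((a,j])=C_j-x^j([a])\ge C_j-C_a\ge m-1.$$

The arrived members of $X\cup V'\cup Y$ hold at most $3\kappa n_\ell$ in total. Hence

$$x^j(U\cup V)\ge m-1-3\kappa n_\ell\ge m/2.$$

Suppose that $V$ holds at least $m/4$ at the last stage of $X$. Then it does so at every stage of $X$. Take the stage and the chain that the induction provides in $X$, and add a member of $V$ holding at least $1/4$ at that stage.

Otherwise, $V$ holds less than $m/4$ at every stage of $Y$, so $U$ holds more than $m/4$. Take the stage and the chain provided in $Y$, and add a member of $U$ holding at least $1/4$. In both cases the enlarged set is a chain, which proves the claim.

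By (9), every chain has stand-alone cost at most $2$. Thus $\rho\ge L/8$. An SIR scheme has $x_i^j\le c(i)\le2$, so we may take $\kappa=2$. Then $n_L\le35^L$, and we choose $L=\lfloor\log_{35}n\rfloor$. ∎

## Appendix C. Proofs from Section 6

### C.1. Proof of Theorem 5

Let $0<\theta<1$, and let $\mu>0$ satisfy $2n^2\mu\le(1-\theta)/n$. Define

$$r_i=1+(n-i)\mu,\qquad d(S_i,S_j)=(j-i)\mu+\theta\mu^{i+2}\quad(i<j).$$

Put $\alpha_i=\mu^{-(i+2)}$ for odd $i$, and $\alpha_i=\mu^{-2}$ for even $i$.

For $i<j<l$, the longest of the three distances is $d(S_i,S_l)$, and it is at most the sum of the other two. Also $|r_i-r_j|\le d(S_i,S_j)\le r_i+r_j$. So this is a metric.

Going from $S_i$ to any later passenger adds a detour of $\theta\mu^{i+2}$. Going to an earlier passenger adds at least $2\mu$, and so costs at least $2/\mu>n+2$.

For $i<n$, the sum $1+A_i$ has at most $n$ terms. Each is at most $\mu^{-(i+1)}$, except $\alpha_i$ when $i$ is odd. By (2), $C_{i+1}-C_i$ therefore lies in $[\theta,\theta+n\mu]$ for odd $i$, and in $[0,n\mu]$ for even $i$.

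Let $I_j$ consist of $j$ and the odd passengers before $j$. Then $I_j\subseteq I_{j-1}\cup\{j\}$ and

$$C_j\le1+\theta(|I_j|-1)+2n^2\mu<n+2.$$

So the increasing order is the cheapest single route, and hypothesis (i) of Lemma 1 holds. On an increasing route carrying $q$ members of $I_j$, all but the last of them are odd and are followed by another pickup. Each of these has inconvenience at least $\theta$, and the route has length at least $1$. All other routes cost more than $n+2$. So hypothesis (ii) holds too, and the ride is admissible and has a $1$-stable, budget-balanced SIR scheme.

Now let $x$ be sequentially fair and $\rho$-stable. Budget balance and (4) give $x_j^j=C_j-C_{j-1}+G_j$. Hence

$$0\le G_j\le x_j^j\le\rho\,c(j)\le2\rho,$$

and $x_i^i\ge\theta$ for every even $i$. At each later arrival, an even passenger receives a fraction $\alpha_i/A_{j-1}\le\alpha_i/\alpha_1=\mu$ of $G_j$. Her final disutility is thus at least $\theta-2n\rho\mu$.

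Let $E$ be the set of even passengers. Serving $E$ in increasing order costs $r_2$ plus fewer than $n$ increments, each at most $n\mu^{-2}\mu^4$. So $c(E)\le1+2n^2\mu$. Stability for $E$ at stage $n$ now yields

$$\rho\,(1+3n^2\mu)\ge\theta\lfloor n/2\rfloor. \tag{10}$$

For $\rho<\lfloor n/2\rfloor$, this fails when $\theta$ is close to $1$ and $\mu$ is small. ∎

### C.2. Proof of Theorem 6

Let $\Delta_i=\sum_{l=i}^{n-1}\delta_l$ be the final detour of passenger $i$. We first draw two consequences from admissibility.

For $i<n$, we have $C_n-C_i\le c((i,n])$ by (1). Serving $(i,n]$ in arrival order and using (2), we obtain

$$\sum_{l=i}^{n-1}(1+A_l)\delta_l\le r_{i+1}+\sum_{l=i+1}^{n-1}(1+A_l-A_i)\delta_l.$$

Since $r_{i+1}-\delta_i=r_i-d_i$, this rearranges to

$$A_i\Delta_i\le r_i-d_i. \tag{11}$$

In particular, $A_i\Delta_i\le r_i$ for all $i\le n$.

Next, let $\mathrm{IC}_i^j$ be the inconvenience of passenger $i$ at stage $j$. Skipping her increases neither the route length nor anyone's detour, so $c([j]\setminus\{i\})\le C_j-\mathrm{IC}_i^j$. Hence $y_i^j\ge\mathrm{IC}_i^j$, and

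$$\mathrm{IC}^j(T)\le c(T)\qquad(T\subseteq[j]). \tag{12}$$

We show by induction that after stage $j$ the deposits total $r_j$ and satisfy $e_i\ge\alpha_i\Delta_j$. For $j=1$ this follows from $A_1\Delta_1\le r_1$. Consider the arrival of passenger $j+1$.

- In Step 1, the target lies in $[0,r_j]$ by (11). The level $\tau$ satisfies $A_j\tau\ge r_j-d_j\ge A_j\Delta_j$, so the bound $e_i\ge\alpha_i\Delta_j$ survives.
- Step 2 leaves $e_i\ge\alpha_i\Delta_{j+1}\ge0$.
- In Step 3, the new deposit is $r_{j+1}\ge\alpha_{j+1}\Delta_{j+1}$, and the total before leveling is at least $r_{j+1}$. The level satisfies $\tau\ge r_{j+1}/A_{j+1}\ge\Delta_{j+1}$, which completes the induction.

So the scheme is well defined and its fares are nonnegative. At stage $j$ the payments total $d_1+\dots+d_{j-1}$ and the deposits total $r_j$. The fares thus sum to the route length, which is budget balance. At each arrival, every existing fare falls by at least the added inconvenience $\alpha_i\delta_j$, and the newcomer's disutility is at most $r_{j+1}$. So the scheme is SIR.

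Finally, let $i$ be the first member of a nonempty $T\subseteq[j]$. Members of $T$ pay only for travel after $S_i$. Their fares therefore total at most

$$\sum_{l=i}^{j-1}d_l+r_j\le r_i+\Delta_i\le(1+1/A_i)\,r_i\le(1+1/\alpha_1)\,c(T).$$

Adding (12) gives $x^j(T)\le(2+1/\alpha_1)c(T)$. ∎

## Appendix D. Proof from Section 7

Take one of the constructions of A.1, B.2, or C.1, with integer sensitivities. Replace each passenger $i$ by $\alpha_i$ consecutive copies of sensitivity $1$, all following her itinerary. Let $c'$ be the new stand-alone cost. In each construction the newest passenger has no detour. The plan therefore costs $C_j$ throughout the arrival of the copies of $j$.

**The $2$-stable schemes.** While the copies of $j$ arrive, split each $y_i^j$ equally among the copies of $i$ who are present. This is budget balanced, and each copy bears at most her exclusive cost. It is SIR whenever the sequence $(y^j)$ is, which Lemma 1 provides in cases (a) and (c).

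Let $T'$ be a coalition of copies of passengers before $j$. Choose a uniformly random representative among the copies of each $i<j$. Let $T$ consist of the passengers whose representatives lie in $T'$. Serve each of them as her representative is served in an optimal plan for $T'$. Each copy of $i$ is chosen with probability $1/\alpha_i$, so the expected cost is at most $c'(T')$.

The disutility of $T'$ is thus $\mathbb E\,y^j(T)\le\mathbb E\,c(T)\le c'(T')$. Any copies of $j$ in a coalition add at most $c(j)$, the exclusive cost of one copy. So the scheme is $2$-stable.

**The lower bounds.** Take a $\rho$-stable, budget-balanced SIR scheme for the copies. Define $x_i^j$ as the total disutility of the copies of $i$ when the last copy of $j$ has arrived. This scheme is budget balanced and nonincreasing. It is $\rho$-stable, because the copies of $T$ can be served at cost $c(T)$. It is online if the given scheme is.

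If the given scheme is sequentially fair, all copies of passengers before $j$ gain equally while the copies of $j$ arrive. The first equation of (4) then holds for some $G_j\ge0$.

The bound $x_j^j\le c(j)$ may be lost, but stability gives $x_j^j\le2\rho$. The derivations of (7) and (10) use nothing more.

(a) In A.1, take $\theta=1/2$ and $\mu=1/(36k^5)$, which satisfy (5). The sensitivities are integers of size at most $(4\mu^{-k})^{k+1}$, so there are $e^{O(k^2\log k)}$ copies. With $b=1$ and $\varepsilon=0$, inequality (7) gives $\rho\ge k/5$.

(b) In B.2, take $\kappa=L$. There are at most $2(19L)^{4L}=e^{O(L\log L)}$ copies. Either $\rho>L/2$, or all disutilities are at most $\kappa$ and B.2 gives $\rho\ge L/8$.

(c) In C.1, take $\theta=1/2$ and $\mu=1/(4n^3)$. There are $e^{O(n\log n)}$ copies, and (10) gives $\rho\ge\lfloor n/2\rfloor/4$.

Choosing $k$, $L$, and $n$ as large as $N$ permits proves Theorem 7. ∎

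## References

Aziz H, Guo Y, Sun Z (2025) Participation incentives in online cooperative games. arXiv:2502.19791.

Bentley JL, Saxe JB (1980) Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1(4).

Bullinger M, Romen R (2023) Stability in online coalition formation. arXiv:2312.09119.

Derks J, Kuipers J (1997) On the core of routing games. *International Journal of Game Theory* 26.

Furuhata M, Daniel K, Koenig S, Ordóñez F, Dessouky M, Brunet ME, Cohen L, Wang X (2015) Online cost-sharing mechanism design for demand-responsive transport systems. *IEEE Transactions on Intelligent Transportation Systems* 16(2).

Gopalakrishnan R, Mukherjee K, Tulabandhula T (2016) The costs and benefits of sharing: Sequential individual rationality and fairness. arXiv:1607.07306.

Halldórsson MM, Iwama K, Miyazaki S, Taketomi S (2002) Online independent sets. *Theoretical Computer Science* 289(2).

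Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4(2).

*Keeping the Core: Dynamic Fair and Stable Cost Sharing for Freight Forwarding* (2026). arXiv:2612.21596.

Martinez E, Garrido-Lucero F, Grandi U (2025) Stability in online assignment games. arXiv:2510.09814.

Potters JAM, Curiel IJ, Tijs SH (1992) Traveling salesman games. *Mathematical Programming* 53.

Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Shapley LS, Shubik M (1971) The assignment game I: The core. *International Journal of Game Theory* 1.

Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior* 2(4).

Zhang J, Zhang Y, Ge Y, Zhao D, Fu H, Tang ZG, Lu P (2024) Incentives for early arrival in cost sharing. arXiv:2410.18586.
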